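# Reference Panels of Constant Size: An Additive Approximation Scheme for Threshold Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of one threshold for each of $n$ features measured on $m$ samples, so that samples of different classes differ in at least $\alpha$ bits and samples of the same class agree in at least $\beta$. This problem is $NP$-complete. We show that it can be solved deterministically, up to an additive error $\varepsilon n$ in $\alpha$ and $\beta$, in time $m^{O(1/\varepsilon^2)}n^{O(1)}$. The algorithm rests on a simultaneous compression theorem: any $n$ binary tests, each taken from its own family of bounded VC dimension, can be recovered from one shared panel of $O(1/\varepsilon)$ samples and $O(\log(2/\varepsilon))$ bits per test, with at most $\varepsilon n$ wrong bits on every sample. The scheme extends to all families of bounded VC dimension and bounded Helly number. Without the Helly condition, it takes time $m^{O(\log\log m)}n^{O(1)}$ for fixed $\varepsilon$. We also prove that the exact problem is $W[1]$-hard for parameter $n$, and that selecting the features admits no such scheme unless 3-SAT with $N$ clauses can be solved in time $2^{\tilde O(\sqrt N)}$.

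## 1 Introduction

Combinatorial methods for analyzing gene-expression data usually work on bits, whereas the measurements are real numbers. Suppose that $n$ genes have been measured on $m$ patients whose diagnoses are known. For each gene, we must fix the level above which it counts as expressed. Since some measurements will be wrong, the resulting profiles should separate the diagnoses with room to spare. Cotta, Sloper and Moscato [1] formalized this task as follows:

$(\alpha,\beta)$-THRESHOLD SELECTION

- **Input:** An $m\times n$ real matrix $M$, a class for each row (sample), and integers $\alpha,\beta\ge0$.
- **Question:** Are there thresholds $\theta_1,\dots,\theta_n$ such that, when $M_{x,j}$ is replaced by 1 if $M_{x,j}>\theta_j$ and by 0 otherwise,
  - any two samples of different classes differ in at least $\alpha$ columns, and
  - any two samples of the same class agree in at least $\beta$ columns?

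They proved the problem $NP$-complete, attacked it with an evolution strategy, and asked for fixed-parameter tractable cases. Their work leaves open whether nearly optimal thresholds can be found efficiently on every dataset. We prove that they can, when the error is measured as a fraction of the number of features.

Two standard methods give partial answers. Randomized rounding [2,3] loses $O(\sqrt{n\log m})$ in $\alpha$ and $\beta$, which is at most $\varepsilon n$ once $n$ is a large enough multiple of $\varepsilon^{-2}\log m$. Below that point, as happens for a short gene signature and a large cohort, one can try all $(m+1)^n$ combinations of thresholds. Together, these methods take quasi-polynomial time $m^{O(\varepsilon^{-2}\log m)}n^{O(1)}$. A similar case distinction gives polynomial time for CLOSEST STRING over a fixed alphabet [4], but there each variable has a constant number of values. Restricting our thresholds to a few quantiles does not help: it changes few bits on average, but it may change every bit of one sample.

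We remove this obstacle by showing that all thresholds can be read from the same few samples. For any threshold vector there is a *reference panel* of $O(1/\varepsilon)$ samples with the following property. Each threshold can be moved to the level of some panel member, or to $-\infty$, so that no sample has more than $\varepsilon n$ of its bits changed. The size of the panel depends on neither $m$ nor $n$. Thus the $(m+1)^n$ combinations can be replaced by
$$m^{O(1/\varepsilon)}\,(2/\varepsilon)^{O(n)}$$
explicit candidates, and both factors are necessary. We prove this bound for arbitrary families of tests of bounded VC dimension.

The closest earlier ideas come from two areas. In voting theory, Jiang, Munagala and Wang [5] proved that every election has a committee of size $O(1/\varepsilon)$ such that no outsider is preferred to all its members by more than an $\varepsilon$ fraction of the voters (see also [6,7]). For thresholds, the existence of a panel can be deduced from their theorem by letting the genes vote on the samples. General tests do not rank the samples, so that deduction is not available for them. In learning theory, Moran and Yehudayoff [8] showed that a single test from a family of bounded VC dimension can be recovered from boundedly many samples, and Cai et al. [9] recently made the bound near-quadratic in the dimension. Applied to each feature in turn, these results use a number of samples proportional to $n$, and again give $m^{O(n)}$ candidates. Our proof combines techniques from both areas so that the features share their samples.

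The next section states the general problem and shows that its exact version is hard for parameter $n$. Reference panels are constructed in Sect. 3 and used for the approximation scheme in Sect. 4. In Sect. 5 we give evidence that selecting genes is harder than selecting thresholds.

## 2 The $(\alpha,\beta)$-Test Selection Problem

Let $X$ be the set of samples, with $|X|=m\ge4$. A *test* is a function $f:X\to\{0,1\}$. We allow each feature to have its own list of admissible tests.

$(\alpha,\beta)$-TEST SELECTION

- **Input:** Nonempty ordered lists of tests $H_1,\dots,H_n$, written out explicitly, a class for each sample, and integers $0\le\alpha,\beta\le n$.
- **Question:** Is there a *selection* $h\in H_1\times\dots\times H_n$ such that, for all distinct $x,y\in X$,
  - $h_j(x)\ne h_j(y)$ for at least $\alpha$ indices $j$ if $x$ and $y$ are in different classes, and
  - $h_j(x)=h_j(y)$ for at least $\beta$ indices $j$ if they are in the same class?

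Such a selection is an *$(\alpha,\beta)$-solution*, a term we also use for real $\alpha$ and $\beta$. An algorithm solves the problem *with error $\varepsilon$* if it either returns an $(\alpha-\varepsilon n,\beta-\varepsilon n)$-solution or correctly reports that there is no $(\alpha,\beta)$-solution.

A list $H$ has *VC dimension* at most $d$ if there is no set of $d+1$ samples on which it realizes all labelings. It has *Helly number* at most $\kappa$ if it realizes a labeling of a subset of $X$ whenever it realizes each restriction of that labeling to at most $\kappa$ samples. This is the dual Helly number of [10]. Throughout, $d\ge1$ and $\kappa\ge2$ are fixed, and hidden constants may depend on them.

THRESHOLD SELECTION is the case in which $H_j$ consists of the at most $m+1$ threshold tests of column $j$. Here $d=1$ and $\kappa=2$, since a labeling is realized exactly when every value labeled 1 exceeds every value labeled 0. Other natural tests fit as well. Membership in a union of at most $q$ intervals has $d=2q$ and $\kappa=2q+1$. Linear threshold tests on a group of $q$ genes have $d=q+1$ and, by Kirchberger's theorem, $\kappa=q+2$.

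Let us first see why an error must be allowed. Discretization of two features is fixed-parameter tractable in the number of cuts [11]. With one cut in each of $n$ features, the situation is different. The following reduction encodes a vertex by two mirrored features, a device used for decision trees in [12].

**Theorem 1.** *$(1,0)$-THRESHOLD SELECTION with two classes is $W[1]$-hard for parameter $n$. For computable $F$, it cannot be solved with error $\varepsilon$ in time $F(n,\varepsilon)\,m^{O(1)}$ unless $FPT=W[1]$. Nor can it be solved with error $\varepsilon$ in time $F(n,\varepsilon)\,m^{o(1/\varepsilon)}$, unless $k$-CLIQUE on $N$ vertices can be solved in time $F'(k)N^{o(k)}$ for a computable $F'$.*

*Proof.* We reduce from $k$-CLIQUE, which is $W[1]$-hard [13]. Let the vertices be $1,\dots,N$, and let $k\ge3$. There are $n=2k$ columns, named $i$ and $i'$ for $1\le i\le k$. The first class has two rows: a *bottom* row with all entries 0, and a *top* row with all entries $N+1$. The second class has the following rows:

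1. For each column, a row with 1 in that column and $N+1$ elsewhere.
2. For each $i$ and $2\le u\le N$, a row with $u$ and $N+2-u$ in columns $i$ and $i'$, and 0 elsewhere.
3. For each $i<l$ and each ordered pair $(u,v)$ of equal or non-adjacent vertices, a row with $u+1$, $N+2-u$, $v+1$, $N+2-v$ in columns $i,i',l,l'$, and $N+1$ elsewhere.

($\Rightarrow$) Given a clique $u_1,\dots,u_k$, put $\theta_i=u_i$ and $\theta_{i'}=N+1-u_i$. The bottom row becomes all zeros and the top row all ones, so every other row needs both a 0 and a 1. Since $n>4$, the entries described as "elsewhere" supply one of the two bits. A row of type 1 has a 0 in its own column. A row of type 2 has a 1 in column $i$ if $u>u_i$, and in column $i'$ otherwise. For a row of type 3 we have $(u,v)\ne(u_i,u_l)$, say $u\ne u_i$. It has a 0 in column $i$ if $u<u_i$, and in column $i'$ otherwise.

($\Leftarrow$) Take a solution and round its thresholds down to integers, which changes no bit. Rows of type 1 must differ from the top row, so every threshold lies in $\{1,\dots,N\}$. Next, $\theta_{i'}\le N+1-\theta_i$. This is clear if $\theta_i=1$, and otherwise holds because the row of type 2 with $u=\theta_i$ must differ from the bottom row. If $\theta_i$ and $\theta_l$ were equal or non-adjacent, the row of type 3 with $(u,v)=(\theta_i,\theta_l)$ would become all ones, like the top row. Hence $\theta_1,\dots,\theta_k$ is a clique.

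Finally, $m=O(k^2N^2)$, and solving this instance with error $\varepsilon=1/(2k+1)$ decides it exactly. $\square$

## 3 Reference Panels for Simultaneous Compression

For tuples of tests $g$ and $h$, define the metric
$$D(g,h)=\max_{x\in X}\,\bigl|\{j: g_j(x)\ne h_j(x)\}\bigr|.$$
If $h$ is an $(\alpha,\beta)$-solution and $g$ is a selection with $D(g,h)\le\varepsilon n/2$, then $g$ is an $(\alpha-\varepsilon n,\beta-\varepsilon n)$-solution. We therefore look for a small set of tuples that comes close to every selection.

**Theorem 2.** *There is a constant $c=c(d,\kappa)$ with the following property. Let $H_1,\dots,H_n$ have VC dimension at most $d$, and let $0<\varepsilon\le1$. There is an integer $K\le c/\varepsilon$ such that, from any panel $R\in X^K$, one can compute in polynomial time shortlists $L_1(R),\dots,L_n(R)$ of at most $(K+1)^{d+1}$ tests each, for which:*

1. *For every selection $h$ there are $R\in X^K$ and $g\in L_1(R)\times\dots\times L_n(R)$ with $D(g,h)\le\varepsilon n$.*
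2. *If $H_j$ has Helly number at most $\kappa$, then $L_j(R)\subseteq H_j$ for every $R$.*

*Moreover, the set $G_\varepsilon=\bigcup_R L_1(R)\times\dots\times L_n(R)$ has size at most*
$$B(\varepsilon,n)=m^{c/\varepsilon}(2/\varepsilon)^{cn}.$$

Only statement 2 uses the Helly number. For the other statements one may take $\kappa=2$.

We use three standard facts about a family $\mathcal F$ of 0-1 functions of VC dimension at most $v\ge1$ on a finite set. See [14, Sect. 8.3] for F1 and F2, and [15] for F3.

- F1. $\mathcal F$ realizes at most $(s+1)^v$ labelings of any $s$ points.
- F2. If $z_1,\dots,z_s$ are drawn independently from a distribution $\nu$, then
$$\mathbb E\max_{f\in\mathcal F}\Bigl|\frac1s\sum_{i}f(z_i)-\mathbb E_\nu f\Bigr|\le C_0\sqrt{v/s},$$
where $C_0\ge1$ is an absolute constant, which we take to be an integer.
- F3. The dual family, formed by the functions $f\mapsto f(z)$ on $\mathcal F$, has VC dimension less than $2^{v+1}$.

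Fix the constants
$$\tau=\frac1{4\kappa},\qquad a=\frac{2C_0^2d}{\tau^2},\qquad T=2^{d+1}\Bigl(\frac{2C_0}{\tau}\Bigr)^2.$$
For $f\in H_j$ and a sequence $S$ of samples, let $f^S$ be the first test in $H_j$ that agrees with $f$ on $S$. Given a selection $h$, an integer $r\ge1$ and a distribution $\mu$ on $X$, write
$$p_j^\mu(x)=\Pr_{S\sim\mu^r}\bigl[h_j^S(x)\ne h_j(x)\bigr].$$

The first lemma concerns a single feature. Its conditioning argument comes from the analysis of majority votes in [16].

**Lemma 1.** *For every $j$ and $\mu$, we have $\mu\{x:p_j^\mu(x)>\tau\}\le a/r$.*

*Proof.* Call this set $Y$, and assume $w=\mu(Y)>0$. Let $Z$ be the number of entries of $S$ that lie in $Y$. It is binomial with parameters $r$ and $w$, so $\mathbb E[1/(Z+1)]\le1/(rw)$.

Given $Z$, these entries are independent draws from $\mu(\cdot\mid Y)$, and $h_j^S$ agrees with $h_j$ on all of them. Apply F2 to the family $\{f\oplus h_j:f\in H_j\}$, which has VC dimension at most $d$. The conditional expectation of $\mu(h_j^S\ne h_j\mid Y)$ is then at most $C_0\sqrt{2d/(Z+1)}$, a bound that also holds when $Z=0$. By the definition of $Y$ and Jensen's inequality,
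$$\tau\le\mathbb E\,\mu(h_j^S\ne h_j\mid Y)\le C_0\sqrt{2d/(rw)}.$$
Hence $w\le a/r$. $\square$

Lemma 1 says that each feature is hard to predict on few samples. We need each sample to be hard to predict in few features. A fixed point provides this exchange, as it does for elections in [7]. The map we use is Nash's [17].

**Lemma 2.** *For every selection $h$, set of features $J$ and integer $r\ge1$, there is a distribution $\mu$ such that every $x\in X$ satisfies*
$$\bigl|\{j\in J:p_j^\mu(x)\ge2\tau\}\bigr|\le a|J|/r.$$

*Proof.* Let $\varphi:[0,1]\to[0,1]$ be continuous, equal to 0 on $[0,\tau]$ and to 1 on $[2\tau,1]$. Put
$$F_x(\mu)=\sum_{j\in J}\varphi\bigl(p_j^\mu(x)\bigr),\qquad \bar F(\mu)=\sum_{x\in X}\mu(x)F_x(\mu).$$
These functions are continuous, since $p_j^\mu(x)$ is a polynomial in $\mu$. By Lemma 1, $\bar F(\mu)\le a|J|/r$ for all $\mu$.

Let $e_x=\max\{0,F_x(\mu)-\bar F(\mu)\}$, and map $\mu$ to the distribution
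$$x\mapsto\frac{\mu(x)+e_x}{1+\sum_ye_y}.$$
By Brouwer's theorem this map has a fixed point $\mu$, at which $e_x=\mu(x)\sum_ye_y$ for all $x$. If $\sum_ye_y>0$, then $F_x(\mu)>\bar F(\mu)$ throughout the support of $\mu$. This is impossible, because $\bar F(\mu)$ is the average of those values. Therefore $F_x(\mu)\le\bar F(\mu)\le a|J|/r$ for every $x$, which proves the lemma. $\square$

We next define the *vote* of tests $f_1,\dots,f_T\in H_j$, following the projection step of [10]. A sample $x$ is *settled with label $b$* if $f_t(x)\ne b$ for fewer than $T/\kappa$ indices $t$. Since $\kappa\ge2$, this label is unique. The vote is the first test of $H_j$ that gives all settled samples their labels. If there is none, the vote gives the settled samples their labels and the remaining samples 0.

For any set of at most $\kappa$ settled samples, fewer than $T$ of the $f_t$ disagree with one of their labels, so some $f_t$ agrees with all of them. Hence the vote belongs to $H_j$ whenever $H_j$ has Helly number at most $\kappa$.

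The proof of Theorem 2 samples from the distribution of Lemma 2 and controls the sampling error through the dual family, as in [8]. This takes care of half of the features. We then recurse on the other half with a smaller budget, as in [5].

*Proof (of Theorem 2).* Let $s=\lceil\log_2(2/\varepsilon)\rceil$, and put
$$r_\ell=\Bigl\lceil\frac{8a}{\varepsilon}\Bigl(\frac23\Bigr)^{\ell}\Bigr\rceil\quad(0\le\ell<s),\qquad K=T\sum_{\ell<s}r_\ell\le T\Bigl(\frac{24a}{\varepsilon}+s\Bigr)=O(1/\varepsilon).$$
Read a panel $R$ as a concatenation of blocks $S_{\ell,t}$ of length $r_\ell$, for $0\le\ell<s$ and $1\le t\le T$. For $f\in H_j$, let $f^{(\ell)}$ be the vote of $f^{S_{\ell,1}},\dots,f^{S_{\ell,T}}$. Define
$$L_j(R)=\{f^{(\ell)}:f\in H_j,\ 0\le\ell<s\}.$$
The test $f^{(\ell)}$ depends on $f$ only through its values on $R$. By F1, $|L_j(R)|\le s(K+1)^d\le(K+1)^{d+1}$. Thus $|G_\varepsilon|\le m^K(K+1)^{(d+1)n}\le B(\varepsilon,n)$ for a suitable $c$. Statement 2 follows from the observation on votes above.

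For statement 1, fix $h$. We choose the blocks in rounds $\ell=0,\dots,s-1$. Round $\ell$ starts with a set $J_\ell$ of at most $n/2^\ell$ features for which $g_j$ is still undefined, and $J_0$ contains all features. Take $\mu$ from Lemma 2 for $J_\ell$ and $r=r_\ell$, and draw $S_{\ell,1},\dots,S_{\ell,T}$ independently from $\mu^{r_\ell}$. Call $j\in J_\ell$ *served* if
$$\frac1T\bigl|\{t:h_j^{S_{\ell,t}}(x)\ne h_j(x)\}\bigr|\le p_j^\mu(x)+\tau\qquad\text{for all }x\in X.$$

*Claim (1).* Some choice of these blocks serves at least half of $J_\ell$.

*Proof.* For fixed $j$, the tests $h_j^{S_{\ell,t}}$ are $T$ independent and identically distributed elements of $H_j$. Consider the largest deviation, over all $x$, between the frequency and the probability of the value 1 at $x$. By F2 and F3, its expectation is at most $C_0\sqrt{2^{d+1}/T}=\tau/2$. The deviation for the value 0 is the same. By Markov's inequality, $j$ is served with probability at least $1/2$, and the claim follows by linearity of expectation.

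Fix such a choice. Set $g_j=h_j^{(\ell)}$ for the served features, and let $J_{\ell+1}$ consist of the others.

*Claim (2).* For every $x$, at most $(\varepsilon n/8)(3/4)^\ell$ of the features served in round $\ell$ have $g_j(x)\ne h_j(x)$.

*Proof.* Suppose that $j$ is served and $p_j^\mu(x)<2\tau$. Then fewer than $3\tau T<T/\kappa$ of the voting tests are wrong at $x$. So $x$ is settled with label $h_j(x)$, and $g_j(x)=h_j(x)$. By Lemma 2, the number of other served features is at most $a|J_\ell|/r_\ell\le(\varepsilon n/8)(3/4)^\ell$.

After the last round, at most $n/2^s\le\varepsilon n/2$ features remain. Give them arbitrary tests from their shortlists. The bounds of Claim (2) sum to at most $\varepsilon n/2$, so $D(g,h)\le\varepsilon n$. $\square$

For threshold tests, order each list by increasing threshold, using $-\infty$ and the values of the column. The threshold of $f^S$ is then the largest value that $f$ labels 0 in $S$, or $-\infty$ if there is none. With $\kappa=2$, the threshold of a vote is a median of the voting thresholds. Every finite threshold of $g$ is thus the level of a panel member, as stated in Sect. 1.

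Both factors of $B(\varepsilon,n)$ are needed, even for thresholds.

**Proposition 1.** *Let $\varepsilon\le1/3$ and $m,n\ge1/\varepsilon$, and consider the threshold tests of the matrix $M_{x,j}=x$, $1\le x\le m$. If every selection is within distance $\varepsilon n$ of some tuple in a set $G$, then*
$$|G|\ge\max\bigl\{m^{\lfloor1/(3\varepsilon)\rfloor},\ (17\varepsilon)^{-n}\bigr\}.$$

*Proof.* The selections correspond to the vectors $\theta\in\{0,\dots,m\}^n$. Divide the columns into $\lfloor1/(3\varepsilon)\rfloor$ groups, each of size at least $\lfloor3\varepsilon n\rfloor>2\varepsilon n$. Distinct vectors that are constant on each group are at distance more than $2\varepsilon n$, which gives the first bound.

Averaging over the samples gives $D(\theta,\theta')\ge\|\theta-\theta'\|_1/m$. The selections near one member of $G$ therefore lie in an $\ell_1$ ball of radius $2\varepsilon mn$ around any one of them. This ball has at most
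$$2^n\binom{\lfloor2\varepsilon mn\rfloor+n}{n}\le\bigl(2e(2\varepsilon m+1)\bigr)^n\le(17\varepsilon m)^n$$
integer points, which gives the second bound. $\square$

## 4 Approximate Resolution of the $(\alpha,\beta)$-Test Selection Problem

We can now give the approximation scheme. Without loss of generality, $1/\varepsilon$ is a positive integer.

**Theorem 3.** *On lists of VC dimension at most $d$, $(\alpha,\beta)$-TEST SELECTION can be solved deterministically with error $\varepsilon$ within the following bounds.*

1. *If the lists have Helly number at most $\kappa$, in time*
$$\min\bigl\{m^{O(1/\varepsilon^2)}n^{O(1)},\ (2/\varepsilon)^{O(n)}m^{O(1/\varepsilon)}\bigr\}.$$
*This holds in particular for every instance of $(\alpha,\beta)$-THRESHOLD SELECTION.*
2. *With no condition on the Helly number, in time $m^{O(1/\varepsilon^2+(\log\log m)/\varepsilon)}n^{O(1)}$.*

Scanning $G_{\varepsilon/2}$ takes time exponential in $n$. For larger $n$ we therefore use Theorem 2 at a coarser accuracy $\delta$, and finish by rounding a linear program. A nearby tuple reduces the variance of the rounding, and it does so even if its tests do not belong to the lists. The rounding is derandomized by the method of [3]. Put $\Lambda=\lceil\log_2m\rceil$.

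**Lemma 3.** *Let $\delta$ be rational with $\varepsilon\le\delta\le\varepsilon^2n/(96\Lambda)$. There is a deterministic polynomial-time algorithm that, given a tuple of tests $g$, finds an $(\alpha-\varepsilon n,\beta-\varepsilon n)$-solution whenever some $(\alpha,\beta)$-solution $h$ has $D(g,h)\le\delta n$.*

*Proof.* For a pair of samples $P$ and a test $f$, let $w_P(f)=1$ if $f$ fails on $P$, and $w_P(f)=0$ otherwise. Here failing means giving equal values to samples of different classes, or different values to samples of the same class. Let $b_P=n-\alpha$ for pairs of the first kind and $b_P=n-\beta$ for pairs of the second.

By linear programming, find a distribution on each $H_j$ such that independent tests $f_j$ drawn from them satisfy
$$\sum_j\mathbb E\,w_P(f_j)\le b_P\quad\text{for all }P,\qquad\sum_j\Pr[f_j(x)\ne g_j(x)]\le\delta n\quad\text{for all }x.$$
This program is feasible if $h$ exists.

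Fix $P$. Put $W_P=\sum_jw_P(f_j)$, $Y_j=w_P(f_j)-w_P(g_j)$ and $A=\sum_j\mathbb EY_j$. The variable $Y_j$ vanishes unless $f_j$ and $g_j$ differ on a sample of $P$. Hence $|A|\le\sum_j\mathbb E|Y_j|\le2\delta n$.

Let $\lambda=\varepsilon/(12\delta)$ and $z=1+\lambda$. For $y\in\{-1,0,1\}$ we have $z^y\le1+\lambda y+\lambda^2|y|$. Also $0\le\lambda-\ln z\le\lambda^2/2$. By independence,
$$\mathbb E\,z^{W_P-b_P}\le\mathbb E\,z^{\sum_jY_j-A}\le\exp\bigl(\lambda A+2\lambda^2\delta n-A\ln z\bigr)\le\exp(3\lambda^2\delta n).$$
Put $t=\lfloor\varepsilon n\rfloor+1$. Since $\ln z\ge\lambda/2$,
$$\mathbb E\,z^{W_P-b_P-t}\le\exp\Bigl(3\lambda^2\delta n-\frac{\lambda\varepsilon n}2\Bigr)=\exp\Bigl(-\frac{\varepsilon^2n}{48\delta}\Bigr)\le m^{-2}.$$

Thus $\Phi=\sum_Pz^{W_P-b_P-t}$ has expectation less than 1. Fix $f_1,\dots,f_n$ one at a time without increasing the conditional expectation of $\Phi$. These expectations are sums of products of rational numbers, and can be computed exactly in polynomial time. At the end $\Phi<1$, so $W_P<b_P+t$ for every $P$. By integrality, $W_P\le b_P+\varepsilon n$. $\square$

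When $n$ is small and the Helly number is unbounded, $G_\varepsilon$ may contain tests outside the lists. We then build the candidates by a merge-and-reduce procedure in the style of [18]. Theorem 2 serves only to bound their number.

**Lemma 4.** *Let $n\ge2$ and $\eta=\varepsilon/(4\lceil\log_2n\rceil)$, and let the lists have VC dimension at most $d$. In time polynomial in $B(\eta,n)$ and the input size, one can compute a set of selections that comes within distance $\varepsilon n/2$ of every selection.*

*Proof.* Place the features at the leaves of a binary tree of height $\lceil\log_2n\rceil$, and identify each node with the set $J$ of features below it. We compute a set $Q_J$ of selections for the features in $J$:

1. At the leaf $j$, let $Q_{\{j\}}=H_j$.
2. At a node $J$ with children $J'$ and $J''$, scan $Q_{J'}\times Q_{J''}$. Add a tuple to $Q_J$ if its distance from every tuple already added exceeds $2\eta|J|$.

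No two members of an internal $Q_J$ are within distance $\eta|J|$ of the same tuple. Theorem 2, applied to the lists in $J$, therefore gives $|Q_J|\le B(\eta,|J|)\le B(\eta,n)$. This proves the time bound.

By induction, at a node $J$ of height $i$ every selection is within distance $2\eta i|J|$ of $Q_J$. Indeed, the two children together contribute at most $2\eta(i-1)|J|$, and discarding tuples adds at most $2\eta|J|$. At the root the bound is $\varepsilon n/2$. $\square$

*Proof (of Theorem 3).* In each case below we generate candidate selections and check them. We return an $(\alpha-\varepsilon n,\beta-\varepsilon n)$-solution if one appears, and otherwise report that there is no $(\alpha,\beta)$-solution.

Under the Helly condition, $G_{\varepsilon/2}$ consists of selections and comes within distance $\varepsilon n/2$ of every $(\alpha,\beta)$-solution. Scanning it gives the second bound of statement 1. For the remaining bounds, put $\delta=\min\{1,\varepsilon^2n/(96\Lambda)\}$ and distinguish three cases.

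- If $\delta=1$, apply Lemma 3 to an arbitrary $g$. This takes polynomial time.
- If $\varepsilon\le\delta<1$, apply Lemma 3 to every $g\in G_\delta$. We have $1/\delta\le1/\varepsilon$ and
$$n\log_2(2/\delta)=\frac{96\Lambda}{\varepsilon^2}\,\delta\log_2(2/\delta)\le\frac{192\Lambda}{\varepsilon^2}.$$
Hence $B(\delta,n)=m^{O(1/\varepsilon^2)}$.
- If $\delta<\varepsilon$, then $n<96\Lambda/\varepsilon$. Under the Helly condition, scan $G_{\varepsilon/2}$, which now has size $m^{O(\varepsilon^{-1}\log(2/\varepsilon))}$. Otherwise scan the set given by Lemma 4, or $H_1$ if $n=1$. Since $\log n=O(\log\log m+\log(2/\varepsilon))$, we have
$$B(\eta,n)=m^{O((\log\log m+\log(2/\varepsilon))/\varepsilon)}.$$

The first two cases do not use the Helly number, and both statements follow. $\square$

By Theorem 1, the exponent $O(1/\varepsilon)$ in the second bound of statement 1 is optimal unless $k$-CLIQUE can be solved in time $F'(k)N^{o(k)}$. If $\alpha$ and $\beta$ are at least fixed positive fractions of $n$, the additive guarantee is also a multiplicative one.

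Notice that the proof uses little about the constraints. There are fewer than $m^2$ of them, and each $w_P(f)$ depends on at most two values of $f$. The same bounds therefore hold for the vector selection problem of [3] with 0-1 vectors, where one vector is chosen from each list so as to minimize the largest coordinate of the sum. Under the respective hypotheses of Theorem 3, this minimum can be approximated within $\varepsilon n$.

## 5 Threshold Selection versus Feature Selection

The final goal in [1] is to keep at most $k\le n$ features and meet the requirements $\alpha$ and $\beta$ on those alone. Adding features never hurts, so we may apply Theorem 3 to every set of exactly $k$ features. This selects features and thresholds together, with additive error $\varepsilon k$, in time $\binom nk m^{O(1/\varepsilon^2)}n^{O(1)}$.

We now show that the factor $\binom nk$ is unlikely to be replaceable by a polynomial. This holds even for binary data, where the problem is the $(\alpha,\beta)$-$k$-FEATURE SET problem of [1]. The reduction divides a formula into groups of square-root size, in the spirit of [19].

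**Theorem 4.** *There is a constant $\varepsilon>0$ such that, unless 3-SAT with $N$ clauses can be solved in time $2^{\sqrt N(\log N)^{O(1)}}$, neither of the following can be done in polynomial time:*

1. *distinguishing binary instances with an $(\alpha,0)$-$k$-feature set from those with no $(\alpha-\varepsilon k,0)$-$k$-feature set;*
2. *solving TEST SELECTION with error $\varepsilon$ on lists of unrestricted VC dimension.*

*Proof.* By Dinur's PCP theorem [20], a formula with $N$ clauses can be transformed in polynomial time into a 3-CNF formula with $N(\log N)^{O(1)}$ clauses, as follows. A satisfiable formula remains satisfiable. For an unsatisfiable one, every assignment violates at least a constant fraction $\gamma>0$ of the new clauses. After adding trivial clauses and decreasing $\gamma$, we may assume that there are $k^2$ clauses, with $k$ even. Divide them into $k$ groups of $k$ clauses.

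There is a feature $(j,\sigma)$ for each group $j$ and each assignment $\sigma$ to its variables that satisfies the group. One class consists of a single sample with all entries 0. A sample of the other class is specified by a partition of the groups into $k/2$ ordered pairs $(j,j')$, together with a mark on each pair:

- The mark may be a variable $v$ occurring in both groups. Then feature $(j,\sigma)$ has entry $\sigma(v)$, and feature $(j',\sigma')$ has entry $1-\sigma'(v)$.
- The mark may be blank. Then the features of $j$ have entry 1, and those of $j'$ have entry 0.

All such samples are included, so the instance has size $2^{O(k\log k)}$. Let $\alpha=k/2$.

If the formula is satisfiable, select the $k$ restrictions of a satisfying assignment. In each sample of the second class, every pair contributes exactly one entry 1. Hence $\alpha$ is attained.

Suppose that the formula is unsatisfiable, and let $S$ be any set of at most $k$ features. Let $c_j$ be the number of its features in group $j$, and let $q$ be the number of groups with $c_j=0$.

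*Claim (1).* Some sample of the second class has at most $k/2-\min\{q,k/2\}$ ones on $S$.

*Proof.* Use only blank marks, and put the $k/2$ groups with the smallest $c_j$ first in their pairs. Each of these groups has $c_j\le1$, since otherwise $|S|>k$. At least $\min\{q,k/2\}$ of them have $c_j=0$.

*Claim (2).* Some sample of the second class has at most $k/2-(\gamma k/2-q)$ ones on $S$.

*Proof.* Since $|S|\le k$, at most $q$ groups have $c_j\ge2$. So at least $k-2q$ groups have exactly one selected assignment. Among these, take a maximal collection of disjoint pairs whose assignments conflict, and let $u$ be its size. The other such groups, at least $k-2q-2u$ in number, have mutually consistent assignments. One assignment thus satisfies all their clauses, and $2q+2u\ge\gamma k$.

Mark each conflicting pair with a variable of conflict, and order it so that both selected features have entry 0. Pair the remaining groups with blank marks, putting the group with the smaller $c_j$ first. This sample has at most $(|S|-2u)/2\le k/2-u$ ones on $S$, as required.

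Use Claim (1) if $q\ge\gamma k/4$, and Claim (2) otherwise. In both cases, some sample of the second class differs from the zero sample in at most $\alpha-\gamma k/4$ features of $S$. For $\varepsilon<\gamma/4$, a polynomial-time algorithm for task 1 would therefore decide the formula in time $2^{O(k\log k)}=2^{\sqrt N(\log N)^{O(1)}}$.

For task 2, take the features of group $j$ as the list $H_j$, so that there are $k$ lists. If a list is empty, the formula is unsatisfiable. Otherwise the same analysis applies. $\square$

The assumption in Theorem 4 is much weaker than the Exponential Time Hypothesis. The recently announced subexponential algorithms for 3-SAT do not contradict it: the bound given in [21] is $2^{O(N/\sqrt{\log N})}$.

## 6 Conclusions

We have shown that THRESHOLD SELECTION can be solved with additive error $\varepsilon n$ in polynomial time for every fixed $\varepsilon>0$. The reason is that tests from families of bounded VC dimension can share a reference panel of constant size, with few errors on every sample. This separates the two tasks posed in [1]. Both are $NP$-hard, but thresholds can be approximated arbitrarily well in this sense, whereas feature sets cannot under the assumption of Theorem 4. For parameter $n$, the exact threshold problem is $W[1]$-hard, while error $\varepsilon$ can be achieved in time $(2/\varepsilon)^{O(n)}m^{O(1/\varepsilon)}$.

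Three questions remain open. First, for algorithms polynomial in $n$, there is a gap between our exponent $O(1/\varepsilon^2)$ and the conditional lower bound $\Omega(1/\varepsilon)$. Second, we have not removed the term $\log\log m$ for lists of unbounded Helly number. Third, our constants are large and exponential in $d$, so we make no claim of practical efficiency. The methods of [9] may lead to a polynomial dependence on $d$.
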